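# ON SHARP ORACLE INEQUALITIES FOR SMOOTHING SPLINES WITH UNKNOWN NOISE VARIANCE

Claude

*Autonomous unpublished manuscript*

We compare data-driven spline estimates with the oracle that picks the best smoothing spline for the observed sample. When the noise variance $\sigma^2$ is known, the average of two suitably chosen splines attains the loss of this oracle up to $O(\sigma^2/n)$, whereas no single data-driven spline does. When $\sigma^2$ is unknown and the best spline has risk $\rho\sigma^2\le\sigma^2/4$, a modified average attains it up to $O(\sigma^2/n+\sigma^2\rho^{2+\sqrt2})$, with an extra logarithmic factor in the second term for irregular designs. The range of the smoothing parameter is not restricted, and the exponent $2+\sqrt2$ cannot be improved by any estimator.

Key words: splines, oracle inequality, ordered smoothers, aggregation, unknown variance, minimax lower bound.

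2020 Mathematics Subject Classification: Primary 62G08; secondary 62C20.

## 1. Introduction and Main Results

Smoothing splines are among the most common tools of nonparametric regression (see [12] and [22] for theory and applications). Their accuracy depends on one parameter, which has to be chosen from the data, usually without knowing the noise level. This paper studies the price of that choice. We observe

$$Y_i=f(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $0\le X_1<\dots<X_n\le1$ are fixed and the $\varepsilon_i$ are independent standard Gaussian variables. Nothing is assumed about $f$. For $1\le m<n$ the smoothing spline is

$$\hat f_\alpha=\arg\min_\psi\Big\{\frac1n\sum_{i=1}^n[Y_i-\psi(X_i)]^2+\alpha\int_0^1[\psi^{(m)}(t)]^2dt\Big\}.\tag{2}$$

We let $\alpha$ range over $[0,\infty]$, the endpoints corresponding to interpolation and to polynomial least squares. Estimates are identified with their values at the design points, so that $\hat f_\alpha=S_\alpha\mathbf Y$ for a symmetric matrix $S_\alpha$. The loss, the risk, and the relative risk of the best spline are

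$$\mathcal L(\tilde f,f)=\frac1n\sum_{i=1}^n[\tilde f(X_i)-f(X_i)]^2,\qquad R(\tilde f,f)=\mathbf E\mathcal L(\tilde f,f),\qquad \rho=\frac1{\sigma^2}\min_\alpha R(\hat f_\alpha,f).$$

Note that $m/n\le\rho\le1$.

Building on Kneip [15], Cao and Golubev [6] proved that the minimizer $\hat\alpha$ of the unbiased risk estimate satisfies

$$R(\hat f_{\hat\alpha},f)\le\frac1{1-\gamma}\Big\{\min_\alpha R(\hat f_\alpha,f)+\frac{C\sigma^2}{n\gamma}\Big\},\qquad 0<\gamma<1.\tag{3}$$

After optimization in $\gamma$, the remainder is of order $\sigma^2\sqrt{\rho/n}$. For unknown $\sigma^2$ they proved (3) for generalized cross validation, with the oracle risk multiplied by $(1-n^{-1/2})^{-2}$ and with both the method and the oracle confined to $\operatorname{tr}(S_\alpha)\le\sqrt n$.

For known $\sigma^2$, the remainder was later reduced by mixing splines. Exponential weighting gives the order $\sigma^2\log(2+n\rho)/n$ [7]. Bellec and Yang [4] obtained $C\sigma^2/n$ by $Q$-aggregation over any finite grid. Their bound, which appears to be the best available, requires $\sigma^2$ and takes as its benchmark the nonrandom parameter minimizing the risk.

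The benchmark $\min_\alpha\mathcal L(\hat f_\alpha,f)$ is more demanding. It was studied asymptotically in [17], while the sharp inequalities for the realized loss in [3] and [19] have remainders growing with the number of candidates. The bounds for unknown variance in [2] and [11] have leading constants larger than one.

Our estimates are based on the following criterion, defined for two smoothing matrices $A,B$ and a trial variance $s$:

$$Q_s(A,B)=\|\mathbf Y-A\mathbf Y\|^2+\|\mathbf Y-B\mathbf Y\|^2+2s\operatorname{tr}(A+B)-\tfrac14\|A\mathbf Y-B\mathbf Y\|^2.\tag{4}$$

Up to a factor 2, this is the $Q$-aggregation criterion of [8] and [3] with weights $(1/2,1/2)$. The idea that two components suffice for optimal aggregation comes from [1] and [10], and midpoints were used for this purpose in [18] and [13]. For known $\sigma^2$ put

$$\bar f=\tfrac12(\hat f_{\bar\alpha}+\hat f_{\bar\beta}),\qquad(\bar\alpha,\bar\beta)\in\arg\min_{\alpha,\beta\in[0,\infty]}Q_{\sigma^2}(S_\alpha,S_\beta).$$

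Minimizers are always chosen measurably. In the next two theorems, $\zeta$ denotes a nonnegative random variable with $\mathbf Ee^\zeta\le2$. Thus $\mathbf E\zeta\le1$ and $\mathbf P\{\zeta>t\}\le2e^{-t}$, so each inequality yields both a risk bound and a deviation bound.

**Theorem 1.** *There is an absolute constant $C$ such that for every design and all $f,\sigma$,*

$$\mathcal L(\bar f,f)\le\min_\alpha\mathcal L(\hat f_\alpha,f)+\frac{C\sigma^2\zeta}{n}.\tag{5}$$

Our main result concerns unknown $\sigma^2$. Throughout the paper

$$p=2+\sqrt2.$$

Let $\Pi$ be the orthogonal projection onto the $n_0=\lceil n/2\rceil$ roughest vectors of the Demmler–Reinsch basis (see Section 2.1), and let $\hat\sigma^2=\|\Pi\mathbf Y\|^2/n_0$. This estimate is biased upwards when $f$ has high-frequency content. But in that case one gains by adding a little of the high-frequency residual back to the spline, as in the Stein-type estimates of [16]. We therefore set

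$$T_\alpha=S_\alpha+\eta(\alpha)\Pi(I-S_\alpha),\qquad \eta(\alpha)=\min\Big\{1,\ \frac{10}{\sqrt n}+\Big[\frac{\operatorname{tr}(S_\alpha^2)}n\Big]^{p/2}\Big\},\tag{6}$$

and define

$$\check f=\tfrac12(T_{\check\alpha}+T_{\check\beta})\mathbf Y,\qquad(\check\alpha,\check\beta)\in\arg\min_{\alpha,\beta\in[0,\infty]}Q_{\hat\sigma^2}(T_\alpha,T_\beta).$$

For $\kappa>0$, call a design *$\kappa$-separated* if $X_{i+1}-X_i\ge\kappa/n$ for all $i$.

**Theorem 2.** *Let $n\ge100$.*

(a) *There is an absolute constant $C$ such that for every design and all $f,\sigma$,*

$$\mathcal L(\check f,f)\le\inf_{\alpha:\ \operatorname{tr}(S_\alpha)\le\sqrt n}\mathcal L(\hat f_\alpha,f)+\frac{C\sigma^2\zeta}n.\tag{7}$$

(b) *There is a constant $C=C(m)$ such that for every design and all $f,\sigma$ with $\rho\le1/4$,*

$$\mathcal L(\check f,f)\le\min_{\alpha\in[0,\infty]}\mathcal L(\hat f_\alpha,f)+C\sigma^2\Big[\frac\zeta n+\rho^{2+\sqrt2}\log^5\frac e\rho\Big].\tag{8}$$

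*For $\kappa$-separated designs, (8) holds without the logarithmic factor, with $C=C(m,\kappa)$.*

The power of $\rho$ in (8) is optimal, even against the weaker benchmark in (3).

**Theorem 3.** *There is $c=c(m,\kappa)>0$ with the following property. Fix any $A>0$ and $\rho_0\in(0,1/4]$. For all sufficiently large $n$ and every $\kappa$-separated design, no estimator $\tilde f$ that does not depend on $\sigma$ satisfies*

$$R(\tilde f,f)\le\min_\alpha R(\hat f_\alpha,f)+\sigma^2\Big[\frac An+c\rho^{2+\sqrt2}\Big]\tag{9}$$

*for all $f,\sigma$ with $\rho\le\rho_0$.*

The last result shows that (5) cannot be achieved with one spline. It also shows that (5) does not follow from a bound with the benchmark $\min_\alpha R(\hat f_\alpha,f)$, such as that of [4].

**Theorem 4.** *Let the design be $\kappa$-separated and let $\sigma$ be known. There are positive constants $c,C,k_0$, depending only on $m$ and $\kappa$, such that for $k_0\le k\le n$ and every data-driven parameter $\tilde\alpha$,*

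$$\sup_{f:\ n\rho\le Ck}\Big\{R(\hat f_{\tilde\alpha},f)-\mathbf E\min_\alpha\mathcal L(\hat f_\alpha,f)\Big\}\ge\frac{c\sigma^2\sqrt k}n.\tag{10}$$

*The same is true with $\min_\alpha R(\hat f_\alpha,f)$ in place of $R(\hat f_{\tilde\alpha},f)$.*

**Remark 1.** Inequality (7) covers the setting of Theorem 2 in [6], with leading constant one and remainder $C\sigma^2/n$. By (8), the same remainder is valid against all splines as soon as $\rho\le\min\{1/4,n^{-0.3}\}$. This is a weak requirement, since on Sobolev balls of order $m$ one has $\rho=O(n^{-2m/(2m+1)})$. We have not optimized the constants, and we do not claim that the logarithmic factor in (8) is sharp.

**Remark 2.** Some restriction on $\rho$ is needed in (8). Without one, the estimator would satisfy $\mathbf E\|\check f-\mathbf Y\|^2\le Cn\sigma^2$ for all $f,\sigma$. Integrating over the mean vector in a large ball and letting $\sigma\to0$ shows that $\check f=\mathbf Y$ almost everywhere. For large $n$ this estimator violates (8) at $f=0$.

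**Remark 3.** Here is a heuristic explanation of the exponent. Let $x=\operatorname{tr}(S_\alpha^2)/n$ and measure risks in units of $\sigma^2$. A relative bias $\delta$ in $\hat\sigma^2$ costs about $x\delta^2$. The correction in (6) gains about $\eta\delta$ and costs about $\eta^2$. At the best spline $x,\delta\lesssim\rho$, but $\delta$ cannot be estimated. A remainder $\rho^p$ thus calls for $\eta\lesssim x^{p/2}$ and $x\delta^2\lesssim x^{p/2}\delta+\delta^p$. The largest such $p$ solves $p/(p-2)=p-1$.

The probabilistic basis of the upper bounds is the maximal inequality for ordered processes of [15] and [6]. It controls fluctuations around one nonrandom smoother, whereas our oracle is random. We overcome this by comparing the selected pair with the random and the nonrandom oracle at the same time. To treat arbitrary designs, we also prove a growth inequality for the spline eigenvalues.

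## 2. Proofs

### 2.1. Preliminaries

The Demmler–Reinsch basis [9] consists of natural splines $\varphi_1,\dots,\varphi_n$, which we regard as functions on $\mathbb R$. They are orthonormal for $\|\psi\|_n^2=n^{-1}\sum_i\psi^2(X_i)$ and orthogonal for $\mathcal E(\psi)=\int_{\mathbb R}[\psi^{(m)}]^2$. The numbers $\lambda_k=\mathcal E(\varphi_k)$ satisfy

$$0=\lambda_1=\dots=\lambda_m<\lambda_{m+1}\le\dots\le\lambda_n.$$

The projection $\Pi$ corresponds to the indices $J=\{k:\ n/2<k\le n\}$.

Model (1) is equivalent to

$$Z_k=\frac1{\sigma\sqrt n}\sum_{i=1}^nY_i\varphi_k(X_i)=\theta_k+\xi_k,\qquad k=1,\dots,n,$$

with independent standard Gaussian $\xi_k$. The matrix $S_\alpha$ multiplies $Z_k$ by $h_k(\alpha)=(1+\alpha\lambda_k)^{-1}$, where $h_k(\infty)=\mathbf 1\{k\le m\}$. We write $g_k=1-h_k$.

Products of vectors and inequalities between them are understood coordinatewise. For $h\in[0,1]^n$ put

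$$\operatorname{tr}(h)=\sum_kh_k,\qquad L(h)=\|hZ-\theta\|^2,\qquad R(h)=\|(1-h)\theta\|^2+\|h\|^2.$$

The loss and the risk of the corresponding estimate of $f$ are $\sigma^2L(h)/n$ and $\sigma^2R(h)/n$. In particular, $r:=\min_\alpha R(h(\alpha))=n\rho$.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in the proofs of Theorems 1 and 2(a). Elsewhere they may depend on $m$, and on $\kappa$ for separated designs.

Similarly, $\Xi$ denotes a nonnegative random variable with $\mathbf E\exp(\Xi/C)\le2$. Constants, constant multiples, and sums of a bounded number of such variables are of the same kind. When an inequality is asserted for all $h$ or all $\alpha$, the same $\Xi$ serves for all of them, so random values may be substituted.

### 2.2. Ordered processes

A subset of $[0,1]^n$ is *ordered* if any two of its elements are comparable. Write $|v|_\theta^2=\sum_k(1+\theta_k^2)v_k^2$. The following lemma is an exponential form of Lemmas 3 and 4 in [6]; see also [15] and [4]. We include a proof for completeness.

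**Lemma 1.** *Let $V\subset[0,1]^n$ be ordered, and let $G(v)$ be either $\sum_kv_k\theta_k\xi_k$ or $\sum_kv_k(\xi_k^2-1)$. For each $\gamma\in(0,1]$,*

$$|G(v)|\le\gamma|v|_\theta^2+\Xi/\gamma\qquad\text{for all }v\in V.$$

*The variable $\Xi$ may depend on $\gamma$, but its constant $C$ does not.*

*Proof.* By continuity and monotone convergence we may assume that $V$ is finite. In both cases,

$$\mathbf Ee^{G(u)}\le\exp(2|u|_\theta^2)\qquad\text{if }\max_k|u_k|\le1/4.\tag{11}$$

Since $\max_k|u_k|\le|u|_\theta$, this gives $\|G(u)\|_{\psi_1}\le C|u|_\theta$, where $\|\cdot\|_{\psi_1}$ is the Orlicz norm associated with $e^t-1$.

Let $V_j=\{v\in V:\ j\le\gamma^2|v|_\theta^2<j+1\}$, $j\ge0$, and pick $v_j$ in each nonempty $V_j$. If $0\le v\le v'$, then $|v'-v|_\theta^2\le|v'|_\theta^2-|v|_\theta^2$. Hence, for every $i\ge0$, the set $V_j$ is a union of $4^i$ sets of diameter at most $2^{-i}/\gamma$.

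The chaining inequality [21, Corollary 2.2.5] bounds the $\psi_1$-norm of the oscillation of a process with such increments by $C\int_0^{\rm diam}\log(1+\mathcal D(t))\,dt$, where $\mathcal D(t)$ is the $t$-packing number of the index set. Therefore

$$\Big\|\max_{v\in V_j}|G(v)-G(v_j)|\Big\|_{\psi_1}\le\frac C\gamma\sum_{i\ge0}(i+1)2^{-i}\le\frac C\gamma.$$

By (11) with $u=\pm\gamma v_j/8$,

$$\mathbf P\Big\{|G(v_j)|>\frac{j+t}{2\gamma}\Big\}\le2\exp\Big(\frac{j+1}{32}-\frac{j+t}{16}\Big).$$

Thus $\mathbf P\{\max_{V_j}|G|>(j+t)/\gamma\}\le Ce^{-c(j+t)}$. Since $\gamma|v|_\theta^2\ge j/\gamma$ on $V_j$, summation over $j$ finishes the proof. $\square$

**Lemma 2.** *Let $H\subset[0,1]^n$ be ordered, let $h^\circ\in H$ be nonrandom, and put $D(h)=|h-h^\circ|_\theta^2$. Then $D(h)\le R(h)+R(h^\circ)$. For each $\gamma\in(0,1]$, the three quantities*

$$W(h):=\sum_k(h_k-h_k^\circ)(\xi_kZ_k-1),\qquad L(h)-L(h^\circ)-R(h)+R(h^\circ),\qquad\|(h-h^\circ)Z\|^2-D(h)$$

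*are bounded in absolute value by $\gamma D(h)+\Xi/\gamma$ for all $h\in H$.*

*Proof.* The first claim holds because $(h-h^\circ)^2$ is bounded both by $h^2+(h^\circ)^2$ and by $(1-h)^2+(1-h^\circ)^2$. Next,

$$L(h)-R(h)=\sum_kh_k^2(\xi_k^2-1)-2\sum_k(h_k-h_k^2)\theta_k\xi_k.$$

Consider the sets $\{h\ge h^\circ\}$ and $\{h\le h^\circ\}$ separately. On either set, each of the three quantities is a fixed linear combination of the forms $G(v)$ with

$$v=|h-h^\circ|,\qquad v=|h^2-(h^\circ)^2|,\qquad v=(h-h^\circ)^2.$$

Each of these vectors runs through an ordered set and satisfies $|v|_\theta^2\le4D(h)$. It remains to apply Lemma 1 with $\gamma/C$ in place of $\gamma$. $\square$

### 2.3. Growth of the eigenvalues

For $0<z\le1$ put $\ell(z)=\log(e/z)$. If the design is $\kappa$-separated and the constants are allowed to depend on $\kappa$, put $\ell(z)=1$ instead. In both cases $\ell$ is nonincreasing, and

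$$z\ell(z)\le z'\ell(z'),\qquad z\ell^2(z)\le Cz'\ell^2(z')\qquad\text{for }z\le z'\le1.\tag{12}$$

**Lemma 3.** *For every design and all $m<k\le j\le n$,*

$$\frac{\lambda_k}{\lambda_j}\le C\Big[\frac{k\,\ell(k/n)}j\Big]^2.\tag{13}$$

*For $\kappa$-separated designs, $ck^{2m}\le\lambda_k\le Ck^{2m}$ whenever $m<k\le n$.*

Estimates of the second kind are classical for regular designs (see, e.g., [20]). The proof of (13) uses adaptive dyadic partitions, a technique from [5] that is applied to related spectral problems in [14].

*Proof.* Let $N(\lambda)=\#\{k:\lambda_k\le\lambda\}$ for $\lambda>0$. Let $\mu$ be the empirical measure of the design, and call $w(I)=\mu(I)|I|^{2m-1}$ the weight of an interval $I$. We use three facts.

(i) *If $M$ functions with disjoint supports satisfy $\|\psi\|_n>0$ and $\mathcal E(\psi)\le\lambda\|\psi\|_n^2$, then $N(\lambda)\ge M$.* Indeed, the second inequality extends to their linear span. Passing to natural spline interpolants does not increase $\mathcal E$, so the Courant–Fischer principle applies.

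(ii) *If the design is covered by $M$ disjoint intervals of weight less than $1/\lambda$, then $N(\lambda)\le mM$.* Otherwise some nonzero $\psi\in\operatorname{span}\{\varphi_k:\lambda_k\le\lambda\}$ vanishes with its first $m-1$ derivatives at all left endpoints. By Taylor's formula, $\psi^2\le|I|^{2m-1}\int_I[\psi^{(m)}]^2$ on each interval $I$. Hence $\|\psi\|_n^2\le\max_Iw(I)\,\mathcal E(\psi)<\|\psi\|_n^2$, a contradiction.

(iii) *For any integer $q\ge1$, the design points in $I$ can be covered by at most $2q$ disjoint subintervals of weight at most $2q^{-2m}w(I)$.* Suppose $I$ contains $\nu$ points. Cut it into $q$ parts of equal length, cut also after every $\lceil\nu/q\rceil$ points, and take the convex hulls of the resulting groups. If $\nu\le q$, these are single points, of weight zero. Otherwise $\lceil\nu/q\rceil\le2\nu/q$, and the claim follows.

Fix a smooth function $\psi_0$ supported in $(-1,2)$ and equal to one on $[0,1]$, and let $K=\max\{1,\mathcal E(\psi_0)\}$. Given $\lambda$, call $I$ *heavy* if $w(I)\ge K/\lambda$. Rescaling $\psi_0$ to a heavy interval gives a function satisfying the inequalities in (i). By grouping the cells $[il,(i+1)l)$ according to $i$ modulo 3, we see that a grid of any mesh $l$ has at most $3N(\lambda)$ heavy cells.

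Define $l_0$ by $l_0^{2m-1}=Kn/\lambda$. Every cell of mesh $l_0$ containing a design point is heavy. A heavy cell of mesh $2^{-i}l_0$ contains at least $2^i$ design points. So the total number of heavy cells of these meshes is at most

$$\sum_{i\ge0}\min\{3N(\lambda),2^{-i}n\}\le CN(\lambda)\log\frac{en}{N(\lambda)}.$$

For each design point take the largest non-heavy cell of these meshes that contains it. The distinct cells obtained in this way are disjoint, and each is a half of a heavy cell. Given $t\ge1$, apply (iii) to them with $q=\lceil t\sqrt{2K}\rceil$. All resulting weights are less than $1/(t^2\lambda)$, and (ii) yields

$$N(t^2\lambda)\le CtN(\lambda)\log\frac{en}{N(\lambda)}.$$

Take $\lambda<\lambda_k$ and $t^2=\lambda_j/\lambda$. Then $N(\lambda)<k$, so $j\le Ctk\log(en/k)$. Letting $\lambda\uparrow\lambda_k$ proves (13) for a general design.

It remains to prove the two-sided bound, which implies (13) with $\ell=1$. Facts (ii) and (iii), applied to $[0,1]$, give $\lambda_{m+1}\ge1$ and $\lambda_{2mq+1}\ge q^{2m}/2$ whenever $2mq<n$. Hence $\lambda_k\ge ck^{2m}$ for $k>m$.

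For the upper bound, put $\nu=\lfloor(n/k+1)/2\rfloor\ge n/(3k)$. Choose $k$ blocks of $\nu$ consecutive design points, with $\nu-1$ unused points between neighbouring blocks. The gaps between blocks are at least $\kappa\nu/n$. So there are $k$ functions with disjoint supports, each equal to one on its block, with $\mathcal E(\psi)\le C(n/\nu)^{2m-1}$ and $\|\psi\|_n^2\ge\nu/n$. By (i), $\lambda_k\le Ck^{2m}$. $\square$

We need two consequences of this lemma. Denote

$$x(\alpha)=\|h(\alpha)\|^2/n,\qquad u(\alpha)=\max_{k\in J}h_k(\alpha).$$

**Lemma 4.** *Let $x=x(\alpha)$. Then $u(\alpha)\le Cx^2\ell^2(x)$. Moreover, for $\beta>\alpha$ the vector $\Delta=h(\alpha)-h(\beta)$ satisfies*

$$\operatorname{tr}(\Delta)\le C\sqrt{nx}\,\ell(x)\|\Delta\|.\tag{14}$$

*Proof.* If $x\ge1/16$, use $u(\alpha)\le1$ and the Cauchy–Schwarz inequality. Let $x<1/16$ and $d=\#\{k:h_k(\alpha)>1/2\}$. Then $m\le d\le4nx<n/4$. The case $\alpha=\infty$ is now trivial, so assume $0<\alpha<\infty$.

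We have $\alpha\lambda_k\ge1$ for $k>d$. Hence, by (12) and (13),

$$h_j(\alpha)\le\lambda_{d+1}/\lambda_j\le Cx^2\ell^2(x),\qquad j\in J.$$

For $j>d$,

$$\Delta_j=(\alpha^{-1}-\beta^{-1})\lambda_j^{-1}g_j(\alpha)g_j(\beta),\qquad g_j(\alpha),g_j(\beta)\in[1/2,1].$$

Thus $\Delta_j\le4\Delta_k\lambda_k/\lambda_j$ for $d<k\le j$. Choose $k\in(d,2d]$ with $\Delta_k\le\|\Delta\|/\sqrt d$, and put $K=k\ell(k/n)\ge k$. We use the Cauchy–Schwarz inequality for $j\le K$ and (13) for $j>K$:

$$\operatorname{tr}(\Delta)\le\sqrt K\|\Delta\|+C\Delta_k\sum_{j>K}\frac{K^2}{j^2}\le C\sqrt k\,\ell(k/n)\|\Delta\|.$$

Since $k/n\le8x$, (12) gives (14). $\square$

### 2.4. Proof of Theorem 1

We prove a more general statement, which allows an error in the variance. Let $H\subset[0,1]^n$ be nonrandom, compact and ordered. For a random variable $s$ put $U(h)=\|Z-hZ\|^2+2s\operatorname{tr}(h)$. Let $(a,b)$ minimize

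$$U(a)+U(b)-\tfrac14\|(a-b)Z\|^2$$

over $H\times H$, and let $\bar h=(a+b)/2$.

**Lemma 5.** *Suppose $s=1+\delta'+\omega$, where $\delta'$ and $\omega$ are random and $0\le\delta'\le\delta$ for a nonrandom $\delta$. Put*

$$B(h)=\max_{h'\in H}\big\{2\delta\operatorname{tr}(h-h')-10^{-3}\|h-h'\|^2\big\},\qquad\Omega=n\min\{\omega^2,|\omega|\}.$$

*Then*

$$L(\bar h)\le L(h)+B(h)+C\Omega+\Xi\qquad\text{for all }h\in H.\tag{15}$$

*Proof.* The function $B$ is nonrandom, nonnegative and continuous. Let $h^\circ$ minimize $R+B$ over $H$. We use Lemma 2 with this $h^\circ$ and $\gamma=10^{-3}$.

For $q\in H$ put $\Gamma(q)=\|(a-q)Z\|^2+\|(b-q)Z\|^2$. Compare the pair $(a,b)$ with $(a,q)$ and with $(q,b)$, and average the two inequalities. By the parallelogram identity,

$$U(\bar h)=\tfrac12[U(a)+U(b)]-\tfrac14\|(a-b)Z\|^2\le U(q)-\tfrac18\Gamma(q).$$

Expanding the squares shows that $L(h)-U(h)-2W(h)+2(s-1)\operatorname{tr}(h)$ does not depend on $h\in[0,1]^n$. Since $W$ is affine,

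$$L(\bar h)\le L(q)-\tfrac18\Gamma(q)+W(a)+W(b)-2W(q)+(s-1)[\operatorname{tr}(q-a)+\operatorname{tr}(q-b)].\tag{16}$$

By the definition of $B$, and because $q-a\in[-1,1]^n$,

$$\delta'\operatorname{tr}(q-a)\le\tfrac12B(q)+\tfrac\gamma2\|q-a\|^2,\qquad\omega\operatorname{tr}(q-a)\le\tfrac\gamma2\|q-a\|^2+C\Omega.$$

The same bounds hold for $b$.

Now take any $h\in H$ and put $D_*=\max\{D(a),D(b),D(h)\}$. For $q\in\{h,h^\circ\}$, both $\|q-a\|^2$ and $\|q-b\|^2$ are at most $4D_*$. So (16) and Lemma 2 give

$$L(\bar h)\le L(q)+B(q)-\tfrac18\Gamma(q)+12\gamma D_*+C\Omega+\Xi,\qquad q\in\{h,h^\circ\}.\tag{17}$$

By the choice of $h^\circ$ and Lemma 2,

$$L(h^\circ)+B(h^\circ)\le L(h)+B(h)+\gamma D_*+\Xi.$$

Averaging the two inequalities (17), we therefore obtain

$$L(\bar h)\le L(h)+B(h)-\tfrac1{16}[\Gamma(h)+\Gamma(h^\circ)]+13\gamma D_*+C\Omega+\Xi.\tag{18}$$

The sum $\Gamma(h)+\Gamma(h^\circ)$ dominates $\|(a-h^\circ)Z\|^2$ and $\|(b-h^\circ)Z\|^2$. It also dominates $\|(h-h^\circ)Z\|^2$, as one sees by averaging the inequalities

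$$\|(h-h^\circ)Z\|^2\le2\|(v-h)Z\|^2+2\|(v-h^\circ)Z\|^2,\qquad v=a,b.$$

By Lemma 2, this sum is at least $(1-\gamma)D_*-\Xi$. Since $13\gamma<(1-\gamma)/16$, (18) implies (15). $\square$

Theorem 1 is the case $H=\{h(\alpha):\alpha\in[0,\infty]\}$, $s=1$, and $\delta=\omega=0$. $\square$

### 2.5. Proof of Theorem 2

The multipliers of $T_\alpha$ are

$$\tilde h_k(\alpha)=h_k(\alpha)+\eta(\alpha)g_k(\alpha)\mathbf 1\{k\in J\}.$$

For $\beta>\alpha$, let $\Delta=h(\alpha)-h(\beta)$ and $\tilde\Delta=\tilde h(\alpha)-\tilde h(\beta)$. Then $\tilde\Delta_k=\Delta_k$ for $k\notin J$, and

$$\tilde\Delta_k=[1-\eta(\beta)]\Delta_k+[\eta(\alpha)-\eta(\beta)]g_k(\alpha),\qquad k\in J.\tag{19}$$

Since $\eta$ is continuous and nonincreasing, $H=\{\tilde h(\alpha):\alpha\in[0,\infty]\}$ is compact and ordered. The estimate $\check f$ corresponds to $\bar h$ for this $H$ and $s=n_0^{-1}\sum_{k\in J}Z_k^2$.

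Put $\tau^2=\sum_{k\in J}\theta_k^2$. The next lemma measures the gain from the correction in (6).

**Lemma 6.** *For all $\alpha$, with $u=u(\alpha)$ and $\eta=\eta(\alpha)$,*

$$L(\tilde h(\alpha))\le L(h(\alpha))-\eta\tau^2\Big[(1-u)^2-\frac1{20}\Big]+2n(u^2+2\eta^2)+\Xi.$$

*Proof.* Direct computation gives

$$\begin{aligned}L(\tilde h)-L(h)={}&-\eta(2-\eta)\sum_{k\in J}g_k^2\theta_k^2+\sum_{k\in J}(2\eta h_kg_k+\eta^2g_k^2)\xi_k^2\\&+2\eta\sum_{k\in J}[g_k-(2-\eta)g_k^2]\theta_k\xi_k.\end{aligned}$$

The first term is at most $-\eta(1-u)^2\tau^2$. The second is at most

$$(u^2+2\eta^2)\|\xi\|^2\le2n(u^2+2\eta^2)+\Xi,$$

because $\mathbf E\exp[(\|\xi\|^2-2n)/4]=(2/e)^{n/2}\le1$.

The third term vanishes if $\tau=0$. Otherwise let $M=\max_{j\in J}|\sum_{k\ge j}\theta_k\xi_k|$. Lévy's inequality gives $\mathbf P\{M>t\tau\}\le4e^{-t^2/2}$. The sequences $g_k$ and $g_k^2$ are nondecreasing and lie in $[0,1]$. Summation by parts therefore bounds the third term by

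$$6\eta M\le\eta\tau^2/20+180M^2/\tau^2\le\eta\tau^2/20+\Xi.\qquad\square$$

We next decompose the variance estimate. Write $\sum_{k\in J}\theta_k\xi_k=\tau\xi_0$, where $\xi_0$ is standard Gaussian, and let $\chi=\sum_{k\in J}(\xi_k^2-1)$. Then

$$s-1=\frac{\tau^2+2\tau\xi_0+\chi}{n_0},\qquad|2\tau\xi_0|\le\frac{\tau^2}4+4\xi_0^2.$$

Set $\delta=5\tau^2/(4n_0)$, and let $\delta'$ be the point of $[0,\delta]$ nearest to $(\tau^2+2\tau\xi_0)/n_0$. Then $\omega=s-1-\delta'$ satisfies $|\omega|\le(4\xi_0^2+|\chi|)/n_0$. By Bernstein's inequality for $\chi$,

$$\Omega\le C\big[\xi_0^2+\min\{\chi^2/n,|\chi|\}\big]\le\Xi.$$

Lemmas 5 and 6 now show that, for all $\alpha$,

$$L(\bar h)\le L(h(\alpha))+B(\tilde h(\alpha))-\eta\tau^2\Big[(1-u)^2-\frac1{20}\Big]+2n(u^2+2\eta^2)+\Xi.\tag{20}$$

Here and below $u,\eta,x$ are evaluated at $\alpha$. To bound $B(\tilde h(\alpha))$ it suffices to consider $h'=\tilde h(\beta)$ with $\beta>\alpha$, since other values of $\beta$ give nonpositive terms.

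*Proof of* (a). Let $\operatorname{tr}(h(\alpha))\le\sqrt n$. Since $h_k$ is nonincreasing in $k$ and $n\ge100$,

$$u\le\frac2{\sqrt n}\le\frac15,\qquad x^{p/2}\le\frac{10^{-1/\sqrt2}}{\sqrt n}\le\frac{0.2}{\sqrt n},\qquad\frac{10}{\sqrt n}\le\eta(\beta)\le\eta(\alpha)\le\frac{10.2}{\sqrt n}.$$

By (19), $\operatorname{tr}(\tilde\Delta)\le\sqrt n+0.2n_0/\sqrt n$. Hence

$$B(\tilde h(\alpha))\le\frac{5\tau^2}{2n_0}\Big(\sqrt n+\frac{0.2n_0}{\sqrt n}\Big)\le\frac{5.5\,\tau^2}{\sqrt n}.$$

The term subtracted in (20) is at least $5.9\,\tau^2/\sqrt n$, and $n(u^2+2\eta^2)\le C$. Thus $L(\bar h)\le L(h(\alpha))+\Xi$, which proves (7).

*Proof of* (b). At a minimizer of $R(h(\alpha))$ we have $u^2\le2\|h\|^2/n\le2\rho\le1/2$ and $(1-u)^2\tau^2\le r$. Therefore

$$\tau^2\le12n\rho\le3n,\qquad\delta\le30\rho.\tag{21}$$

Now let $\alpha$ be arbitrary. We claim that for all $\beta>\alpha$,

$$\operatorname{tr}(\tilde\Delta)\le C\sqrt{nx}\,\ell(x)\|\tilde\Delta\|.\tag{22}$$

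Since $x\ge1/n$, we have $\eta\le11\sqrt x$. So if $\eta>1/2$, then $x>1/484$, and (22) follows from the Cauchy–Schwarz inequality. If $\eta\le1/2$, then $\|\Delta\|\le2\|\tilde\Delta\|$ by (19). Also, since $1<p/2<2$,

$$\eta(\alpha)-\eta(\beta)\le2[x(\alpha)-x(\beta)]\le4\operatorname{tr}(\Delta)/n.$$

Hence $\operatorname{tr}(\tilde\Delta)\le5\operatorname{tr}(\Delta)$, and (22) follows from (14).

Using (22) and maximizing a quadratic function of $\|\tilde\Delta\|$, we get

$$B(\tilde h(\alpha))\le Cn\delta^2x\ell^2(x).$$

For the other terms in (20) we use

$$(1-u)^2-\tfrac1{20}\ge\tfrac12-2u^2,\qquad\eta\tau^2\ge\tfrac25n\delta x^{p/2},\qquad n\eta^2\le200+2nx^p.$$

In addition, Lemma 4 gives $u^2\le Cx^4\ell^4(x)\le Cx^p$, since $p<4$. Together with (21), these bounds yield

$$L(\bar h)\le L(h(\alpha))+Cnx^p+n\delta\big[C\rho\,x\ell^2(x)-\tfrac15x^{p/2}\big]+\Xi.\tag{23}$$

If $x\le\rho^2$, the expression in square brackets is at most $C\rho^3\ell^2(\rho)$ by (12). If $x>\rho^2$, then $\ell(x)\le2\ell(\rho)$, and Young's inequality bounds this expression by

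$$C[\rho\ell^2(\rho)]^{p/(p-2)}=C[\rho\ell^2(\rho)]^{p-1}.$$

Since $p-1<5/2$, in both cases it is at most $C\rho^{p-1}\ell^5(\rho)$. In view of (21), we have for all $\alpha$

$$L(\bar h)\le L(h(\alpha))+Cnx^p+Cn\rho^p\ell^5(\rho)+\Xi.\tag{24}$$

Finally, let $\alpha$ minimize $L(h(\alpha))$. Apply Lemma 2 to the original spline family, with $\gamma=1/2$ and $h^\circ$ a minimizer of the risk. This gives

$$R(h(\alpha))-r\le\tfrac12[R(h(\alpha))+r]+\Xi,$$

so $nx\le R(h(\alpha))\le3n\rho+\Xi$. Thus either $x\le6\rho$, or $nx^p\le nx\le\Xi$. In both cases $nx^p\le Cn\rho^p+\Xi$. Substituting this in (24) proves both versions of (8). $\square$

### 2.6. Proof of Theorem 3

We construct two Bayesian problems in which the data have the same law but the noise levels differ. Suppose that (9) holds with a constant $c_0$ in place of $c$ along a sequence of designs and estimators with $n\to\infty$. It suffices to bound $c_0$ from below in terms of $m$ and $\kappa$ only.

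In this section we do not divide the coefficients by $\sigma$. Thus $Z=\theta+\sigma\xi$ and $n\mathcal L(\tilde f,f)=\|\tilde\theta-\theta\|^2$.

Fix a small $x>0$, and put

$$\delta=x^{1/\sqrt2}\in[x,1/2],\qquad\alpha=(nx)^{-2m},\qquad h=h(\alpha),\qquad g=1-h.$$

Since $\lambda_k\asymp k^{2m}$ by Lemma 3, for large $n$

$$\operatorname{tr}(h)\le Cnx,\qquad\operatorname{tr}(gh)\ge cnx.\tag{25}$$

For $s\in\{0,\delta\}$, take $\sigma^2=1-s$ and let the $\theta_k$ be independent centered Gaussian variables, with variance $s$ for $k\le m$ and $s+h_k/g_k$ for $k>m$. Denote the joint expectation over $\theta$ and $\xi$ by $\mathbf E_s$.

In both problems the $Z_k$ are independent centered Gaussian variables, with variance $1$ for $k\le m$ and $1/g_k$ for $k>m$. So the law of $Z$ does not depend on $s$. For $k>m$ the posterior mean of $\theta_k$ is $(h_k+sg_k)Z_k$.

Under the prior, the risk $\|g\theta\|^2+\sigma^2\|h\|^2$ has mean at most $\operatorname{tr}(h)+sn$ and variance at most $8n$. Hence $\rho\le C(x+s)$ with prior probability tending to one. We take $x$ so small that $C(x+\delta)\le\rho_0$.

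To control the exceptional $\theta$, replace $\tilde\theta$ by its projection onto the ball of radius $2\sqrt n$ centered at $Z$. This does not increase the loss when $\|\xi\|\le2\sqrt n$, and the new loss never exceeds $(2\sqrt n+\|\xi\|)^2$. Thus the risk increases by $o(1)$ uniformly in $\theta$, and it is now at most $9n$ for every $\theta$. Consequently, (9) implies that for every nonrandom $\beta$,

$$\mathbf E_s\|\tilde\theta-\theta\|^2\le\mathbf E_s\|h(\beta)Z-\theta\|^2+Cc_0n(x+s)^p+o(n).$$

From now on we omit the first $m$ coordinates. This can only decrease the left-hand side, and it changes the right-hand side by at most $m$. Subtracting the total posterior variance from both sides, we get

$$\mathbf E\|\tilde\theta-(h+sg)Z\|^2\le\mathbf E\|(h(\beta)-h-sg)Z\|^2+Cc_0n(x+s)^p+o(n),\tag{26}$$

where $\mathbf E$ refers to the common law of $Z$.

Put $e^2=\mathbf E\|\tilde\theta-hZ\|^2$ with $e\ge0$. Taking $s=0$ and $\beta=\alpha$ in (26) gives

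$$e^2\le Cc_0nx^p+o(n).\tag{27}$$

Now take $s=\delta$ and $\beta=(1-\delta)\alpha$. Then $h(\beta)-h=\delta gh(\beta)$, so the expectation on the right of (26) equals

$$\delta^2\operatorname{tr}\big(g[1-h(\beta)]^2\big)\le\delta^2\operatorname{tr}(g)-\delta^2\operatorname{tr}(gh).$$

Since $\mathbf E\|gZ\|^2=\operatorname{tr}(g)\le n$, the left-hand side of (26) is at least $\delta^2\operatorname{tr}(g)-2\delta e\sqrt n$. Using (25) and (27), dividing by $n$, and letting $n\to\infty$, we obtain

$$cx\delta^2\le C\sqrt{c_0}\,\delta x^{p/2}+Cc_0\delta^p.$$

But $x\delta^2=\delta x^{p/2}=\delta^p=x^{1+\sqrt2}$. Hence $c\le C(\sqrt{c_0}+c_0)$, which is the required lower bound. $\square$

### 2.7. Proof of Theorem 4

We return to the notation of Section 2.1. The first step is to find a signal whose risk curve has two well separated global minima.

Let $k>m$, and parametrize the splines by $u=h_k(\alpha)\in[0,1]$. Write $V(u)=\|h(\alpha)\|^2$. For $\theta=te_k$, where $e_k$ is the $k$th coordinate vector, the risk is $t^2(1-u)^2+V(u)$. Lemma 3 gives

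$$V(0)=m,\qquad V(1/2)\le C_1k,\qquad V(u)\ge c_1k\sqrt u.$$

For the last bound, note that $V(u)\ge1$, and that $j\le ck\sqrt u$ implies $\lambda_j\le u\lambda_k$ and hence $h_j\ge1/2$.

Fix $\epsilon\in(0,1/2]$ with $c_1\sqrt{\epsilon/2}\ge16C_1\epsilon$. If $t^2\le4C_1k$ and $u\in[\epsilon/2,\epsilon]$, the risk is at least $t^2+8C_1\epsilon k$. For large $k$ this exceeds the risk $t^2+m$ at $u=0$, so no such $u$ is a minimizer.

Let $F_0(t)$ and $F_1(t)$ be the minima of the risk over $u\le\epsilon/2$ and over $u\ge\epsilon$. We have $F_0(0)\le F_1(0)$, whereas $F_0(t)\ge t^2/2\ge F_1(t)$ at $t^2=4C_1k$. By continuity, $F_0(t)=F_1(t)$ for some $0\le t\le2\sqrt{C_1k}$.

Fix $\theta=te_k$ with this $t$. Then there are two spline multipliers $h'$ and $h''$ such that

$$R(h')=R(h'')=r,\qquad h''_k-h'_k\ge\epsilon/2.$$

Since $c_1k\sqrt\epsilon\le r\le t^2+m$, both $r$ and $t^2$ are of order $k$.

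Lemma 2 with $h^\circ\in\{h',h''\}$ and $\gamma=r^{-1/2}$ shows that for all spline multipliers $h$,

$$L(h^\circ)-L(h)\le r-R(h)+\gamma[R(h)+r]+\Xi/\gamma\le\sqrt r\,(2+\Xi).$$

Hence there is a set $\mathcal A$ of values of $Z$, with $\mathbf P_\theta(\mathcal A)\ge1/2$, on which $|Z_k-t|\le2$ and

$$L(h')+L(h'')-2\min_\alpha L(h(\alpha))\le C_2\sqrt k.$$

Consider the signals $\theta^\pm=(t\pm M)e_k$. Their losses are

$$L^\pm(h)=\|hZ-\theta^\pm\|^2=L(h)\mp2M(h_kZ_k-t)+M^2.$$

On $\mathcal A$, every spline multiplier $h$ satisfies

$$\begin{aligned}{}[L^+(h)-L^+(h'')]+[L^-(h)-L^-(h')]&=2L(h)-L(h')-L(h'')+2MZ_k(h''_k-h'_k)\\&\ge-C_2\sqrt k+M\epsilon(t-2)\ge\sqrt k,\end{aligned}$$

provided that the constants $M$ and $k_0$ are large enough.

The two excess losses $L^\pm(h(\tilde\alpha))-\min_\alpha L^\pm(h(\alpha))$ are nonnegative everywhere, and by the last display their sum is at least $\sqrt k$ on $\mathcal A$. On this set $d\mathbf P_{\theta^\pm}/d\mathbf P_\theta\ge\exp(-2M-M^2/2)$. So the expected excess loss is at least $c\sqrt k$ for one of the signals $\theta^\pm$. Both signals satisfy $n\rho\le(t+M)^2+m\le Ck$. This proves (10).

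For the last assertion we use $\theta$ itself. The variable $\Lambda=L(h'')-L(h')$ is centered, so

$$r-\mathbf E\min_\alpha L(h(\alpha))\ge\tfrac12\mathbf E|\Lambda|.$$

Let $k>2m$ and $k/2\le j\le k$. Then $\lambda_j/\lambda_k\in[c,1]$, and $h_j=u/[u+(1-u)\lambda_j/\lambda_k]$ has derivative at least $c$ in $u$. Thus $h''_j-h'_j\ge c\epsilon/2$ for these $j$, and

$$\mathbf E\Lambda^2\ge2\sum_j\big[(h''_j)^2-(h'_j)^2\big]^2\ge ck.$$

As $\Lambda$ is a quadratic polynomial in Gaussian variables, $\mathbf E\Lambda^4\le C(\mathbf E\Lambda^2)^2$. Hölder's inequality now gives $\mathbf E|\Lambda|\ge c\sqrt k$. $\square$
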